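# HOW MANY MULTIPLIERS DO INEQUALITY CONSTRAINTS NEED IN THE CALCULUS OF VARIATIONS?

Claude

*Autonomous unpublished manuscript*

**1. Introduction. Counting the multipliers.** We first recall the rule whose limits are to be determined. Consider the Mayer problem of minimizing $\varphi(x(1))$ over the arcs (absolutely continuous functions) $x:[0,1]\to\mathbb R^n$ for which

$$(1.1)\qquad x(0)\in C_0,\quad x(1)\in C_1,$$

$$(1.2)\qquad f_i(x,\dot x)\le 0\ \text{ a.e.}\quad(i=1,\dots,r).$$

Let $z$ be a solution, and let $a_i(t)$ and $b_i(t)$ be the gradients of $f_i$ in $x$ and in $\dot x$ at $(z(t),\dot z(t))$. The index $i$ is *active* at $t$ if $f_i$ vanishes at that point. The multiplier rule provides an arc $p$ and functions $\lambda_i\ge0$, zero where $i$ is inactive, with

$$(1.3)\qquad (\dot p,p)=\sum\lambda_i\,(a_i,b_i)\quad\text{a.e.}$$

Valentine [**13**] obtained it when the active $b_i$ are linearly independent, in which case the sum has at most $n$ nonzero terms. Clarke [**2**] showed that it suffices to have

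$$(1.4)\qquad 0\notin\operatorname{co}\{b_i(t): i\text{ active at }t\}\quad\text{for every }t,$$

and observed that more than $n$ constraints, even infinitely many, may then be active.

A constraint can be active without being needed. In a finite-dimensional program with $n$ variables, John's rule [**6**] uses at most $n$ constraints, however many are active. Applied to (1.3), Carathéodory's theorem gives only $2n$. But $p$ need not be unique, and (1.3) amounts to just $n$ differential equations for the $\lambda_i$. One might therefore hope to keep Clarke's hypothesis and recover Valentine's count.

We show that this is impossible in general, and that the exact count depends on smoothness. For $1\le k\le n-1$ we construct a problem with $2n-1-k$ constraints of class $C^{k,1}$, satisfying (1.4) and solved by a straight line, in which every constraint is needed at almost every instant. A matching upper bound shows that each derivative of the data saves one multiplier, on a dense open set of times, until $n$ is reached. The table gives the least number of terms that can be guaranteed under the hypotheses of §2, for $n\ge2$.

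| Data | a.e. on a dense open set | a.e. on $[0,1]$ |
|---|---|---|
| One Lipschitz constraint (counting limiting gradients) | $2n-1$ | $2n-1$ |
| Finitely many constraints, $f_i$ and $z$ of class $C^k$, $k\ge1$ | $\max\{n,\,2n-1-k\}$ | $2n-1$ |
| Finitely many constraints, $f_i$ and $z$ of class $C^\infty$ | $n$ | $2n-1$ |

We also find how far the measurability of Clarke's multipliers can be improved on a dense open set. For $C^k$ data with $k\ge n$ they can be taken of class $C^{k-n}$ there, and the loss of $n$ derivatives is sharp. For $C^{n-1,1}$ data they need not be continuous on any interval.

Conditions like (1.4) also underlie the Dubovitskii–Milyutin theory of regular mixed constraints (see [**4**]). Later rules allow nonsmooth control problems [**3**] or weaker constraint qualifications [**1**; **7**], and continuity of multipliers is classical under linear independence and coercivity [**5**]. The closest work on counting that we know is in continuous linear programming. Perold [**8**] characterized right analytic extreme points by rank conditions when the coefficients are constant, and gave time-varying examples in which this characterization fails. See also [**11**]. We know of no earlier determination of the worst-case count or of its dependence on smoothness.

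Three ideas in the proofs are borrowed: the reduction of differential-algebraic equations [**9**], the Dubovitskii–Milyutin argument that turns a functional on $L^\infty$ into a function [**4**], and Sussmann's strategy of replacing a control by one that is regular on a dense open set [**12**]. The results are stated in §2, the examples are built in §3, and the upper bounds are proved in §4.

**2. The sharp counts.** Throughout, $C_0$ and $C_1$ are closed, $\varphi$ is locally Lipschitz, and $z$ is piecewise smooth: $\dot z$ is continuous apart from finitely many jumps. At a jump, hypotheses are imposed on both one-sided values. We assume that $z$ is a *weak local minimum*, that is, optimal among admissible arcs with $(x,\dot x)$ uniformly close to $(z,\dot z)$. Intervals have positive length, and functions equal a.e. are identified. Class $C^{k,1}$ means that the derivatives of order $k$ are locally Lipschitz.

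*Definition.* A *multiplier* is a measurable $\lambda=(\lambda_1,\dots,\lambda_r)\ge0$, with $\lambda_i=0$ where $i$ is inactive, such that (1.3) holds for an arc $p$ with the following property:

(2.1) for some $\lambda_0\in\{0,1\}$ and $\zeta\in\partial\varphi(z(1))$, the vectors $p(0)$ and $-p(1)-\lambda_0\zeta$ are normal to $C_0$ at $z(0)$ and to $C_1$ at $z(1)$ respectively, and $|p|+\lambda_0$ has no zero.

Normals and generalized gradients are in Clarke's sense. If the $f_i$ are $C^1$ and (1.4) holds, a multiplier exists [**2**, Corollary 1]. We write $\#\lambda(t)$ for the number of nonzero components of $\lambda(t)$.

**THEOREM 1.** *Let $1\le k\le n-1$. There is a problem with $r=2n-1-k$ constraints of class $C^{k,1}$, strongly convex in $\dot x$, with these properties:*

(a) *Its unique global solution is $z(t)=te_n$, and (1.4) holds.*

(b) *It has exactly one multiplier. All $r$ components are positive a.e., and the multiplier is continuous on no interval.*

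(c) *If any one constraint is waived on any set of times of positive measure, $z$ is no longer a weak local minimum.*

**THEOREM 2.** *Let $k\ge1$. Suppose that the $f_i$ are $C^k$, that $z$ is $C^k$ off a finite set, and that (1.4) holds. Then there are a multiplier $\lambda$ and a dense open set $U\subset[0,1]$ such that*

$$\#\lambda\le\max\{n,\,2n-1-k\}\ \text{ a.e. on }U,\qquad \#\lambda\le 2n-1\ \text{ a.e. on }[0,1].$$

*If $k\ge n$, then $\lambda$ can also be taken of class $C^{k-n}$ on $U$.*

**COROLLARY.** *For every $n$ and $k$, the first bound in Theorem 2 cannot be lowered, even if $U$ is only required to have positive measure.*

*Proof.* For $k<n$ use Theorem 1. For $k\ge n$, minimize $-\sum x_i(1)$ subject to $x(0)=0$ and $\dot x_i\le0$ for $i=1,\dots,n$. The only multiplier is $(1,\dots,1)$. ∎

Infinite differentiability does not make the set $U$ large in measure.

**THEOREM 3.** *Let $n\ge2$, and let $E\subset[0,1]$ be closed and nowhere dense. There is a problem with $2n-1$ constraints of class $C^\infty$, having the unique solution $z(t)=te_n$ and satisfying (1.4), for which every multiplier has $\#\lambda=2n-1$ a.e. on $E$.*

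The measure of $E$ may be arbitrarily close to 1.

Now replace (1.2) by a single constraint $f(x,\dot x)\le0$, with $f$ locally Lipschitz. A *limiting gradient* of $f$ at a point is a limit of $\nabla f$ along points of differentiability tending to it. The convex hull of the limiting gradients is $\partial f$. One calls $\partial f$ *regular* along $z$ if $\partial f(z,\dot z)$ misses $\mathbb R^n\times\{0\}$ whenever $f(z,\dot z)=0$. In that case [**2**, Theorem 1] gives an arc $p$ satisfying (2.1) and

$$(2.2)\qquad(\dot p,p)\in\lambda\,\partial f(z,\dot z)\quad\text{a.e.},$$

where $\lambda\ge0$ is measurable and vanishes when $f(z,\dot z)<0$.

**THEOREM 4.** (a) *If $\partial f$ is regular along $z$, then $p$ can be chosen so that $(\dot p,p)$ is a.e. a nonnegative combination of at most $2n-1$ limiting gradients of $f$ at $(z,\dot z)$.*

(b) *For $n\ge2$ there is such a problem, with unique solution $z(t)=te_n$, in which every $p$ satisfying (2.1)–(2.2) needs $2n-1$ limiting gradients for almost all $t$. Here $f$ is the maximum of a compact family of quadratic polynomials. If only $2n-2$ members of the family, chosen measurably in $t$, are imposed at each instant, then $z$ is not a weak local minimum.*

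Thus the saving in Theorem 2 depends on the number of constraints being finite.

**3. Examples—a straight line held in place by many constraints.** Put $m=n-1$. Write $x=(x',x_n)$, and write $v=(v',v_n)$ for the velocity variable. In all three examples,

$$\varphi(x)=-x_n,\qquad C_0=\{0\},\qquad C_1=\mathbb Re_n,\qquad z(t)=te_n.$$

The constraints are indexed by a compact metric space $\Omega$, finite except in the last example. They have the form

$$f_\omega(x,v)=\ell_\omega(x,v)+L|v-e_n|^2,$$

where $\ell_\omega$ and $\nabla\ell_\omega$ are continuous in $(\omega,x,v)$, and $L>0$ is a common global Lipschitz constant for the $\nabla\ell_\omega$. Each $f_\omega$ is then strongly convex in $v$. Along $z$ we shall always have $f_\omega\le0$ and $\partial f_\omega/\partial v_n=1$, and also $\partial f_\omega/\partial x_n=0$ when $\omega$ is active.

An active constraint thus has gradients $a=(w,0)$ and $b=(y,1)$. We call $(y,w)\in\mathbb R^{2m}$ its *node* at time $t$. Condition (1.4) holds automatically. The last coordinates of (1.3) say that $p_n$ is constant and equals the sum of the multipliers. Transversality reduces to $p_n=\lambda_0$, and $\lambda_0=0$ would force $p=0$. Hence $p=(q,1)$, and the multiplier rule is equivalent to:

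(3.1) for almost all $t$, the point $(q(t),\dot q(t))$ is a convex combination of nodes at $t$.

The weights of this combination are the multipliers.

**LEMMA 1.** *Let $\omega_1,\dots,\omega_l:[0,1]\to\Omega$ be measurable, and impose at time $t$ only the constraints $\omega_\nu(t)$. For this reduced problem the following are equivalent:*

(i) *$z$ is a weak local minimum;*

(ii) *some arc $q$ satisfies (3.1) with measurable weights on the active $\omega_\nu(t)$ alone;*

(iii) *$z$ is the unique global solution.*

*Proof.* Assume (ii), and let $z+\xi$ be admissible. Each imposed active constraint gives

$$0\ge a\cdot\xi+b\cdot\dot\xi+\tfrac L2\big(|\dot\xi|^2-|\xi|^2\big).$$

Average with the weights and integrate. Since $\xi(0)=0$, we have $\int|\xi|^2\le\frac12\int|\dot\xi|^2$, and so

$$0\ge\xi_n(1)+\tfrac L4\int_0^1|\dot\xi|^2\,dt .$$

This proves (iii), which implies (i).

Assume (i). Let $F\le0$ be the vector of values of the imposed constraints along $z$, and $\mathcal D\xi$ the vector of their linearizations $a\cdot\xi+b\cdot\dot\xi$. Suppose $F+\mathcal D\xi\le-\delta<0$ for some Lipschitz $\xi$ vanishing at 0 and 1. Then, for a small $c>0$ and all small $\epsilon>0$, the arc $z+\epsilon(\xi+cte_n)$ is admissible and costs less than $z$. So no such $\xi$ exists.

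Separation from the interior of the negative cone gives a nonzero positive functional $\sigma$ on $L^\infty([0,1];\mathbb R^l)$ with $\sigma(F)=0$ and $\sigma(\mathcal D\xi)=0$ for all Lipschitz $\xi$ vanishing at 0 and 1. For a bounded scalar function $\phi$, take $\dot\xi=(\phi-\int\phi)e_n$. This yields $|\sigma(\phi,\dots,\phi)|\le C\|\phi\|_1$. By positivity $\sigma$ is continuous for the $L^1$ norm, so it is given by a bounded nonnegative function.

The components of this function vanish where the corresponding constraints are inactive, and they satisfy (1.3) by the du Bois-Reymond lemma. Their sum is a positive constant. Dividing by it gives (ii). ∎

We need one auxiliary function. Let $\tau_1,\tau_2,\dots$ list the rationals in $[0,1]$, and put $\mathcal R=\{0\}\cup\{2^{-j}:j\ge0\}$. Define

$$h(t)=\max\{\rho\in\mathcal R:\ \rho\le4^j|t-\tau_j|\text{ for all }j\ge1\}.$$

The set $\{(t,\rho):\rho\in\mathcal R,\ \rho\le h(t)\}$ is compact. For $\rho\in\mathcal R$, the set $\{h<\rho\}$ has measure at most $2\rho/3$. Also $h$ tends to 0 at each rational. Consequently:

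(3.2) $0<h\le1$ a.e., and any continuous $\psi$ with $\psi\le Ch$ a.e. on an interval satisfies $\psi\le0$ there.

In particular, $h$ is not equivalent to a continuous function on any interval.

*Proof of Theorem 1.* The plan is to make (3.1) differentiate the data $k$ times, producing $h$, and then to let $h$ squeeze the remaining coordinates of $q$ to zero.

Choose a compactly supported $G\in C^{k,1}(\mathbb R)$ with $G^{(k+1)}=h$ a.e. on $[0,1]$ and $G^{(j)}(0)=0$ for $j\le k$. These derivatives take values in $[0,1]$ on $[0,1]$. Let

$$M=\{(y,w)\in\mathbb R^{2m}:\ y_1=0,\ \ w_j=y_{j+1}\ (1\le j<k)\}.$$

This space has dimension $2m-k=r-1$, with free coordinates $y_2,\dots,y_m,w_k,\dots,w_m$. The following $r-1$ functions form an affine coordinate system on $M$:

$$(3.3)\qquad\begin{gathered}1+y_j\quad(2\le j\le k),\qquad 1+w_j\quad(k<j\le m),\\ w_k+y_j\quad(k<j\le m),\qquad w_k-\sum_{j>k}y_j.\end{gathered}$$

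Indeed, the second line sums to $(m-k+1)w_k$, and once $w_k$ is known the other coordinates can be read off. Divide these functions by $4n$, and adjoin one minus the sum of the quotients. We obtain the barycentric coordinates of a simplex $\Sigma\subset M$, whose vertices we denote by $(y^i,w^i)$, $i=1,\dots,r$. Define

$$\ell_i(x,v)=w^i\cdot x'+y^i\cdot v'+v_n-1+G(x_n+v_1)-G(x_n).$$

These functions are $C^{k,1}$ and have globally Lipschitz gradients. All the constraints are active at all times, with nodes $(y^i+G'(t)e_1,\,w^i)$. Thus (3.1) reads

$$(3.4)\qquad(q-G'e_1,\ \dot q)\in\Sigma\quad\text{a.e.}$$

Membership in $M$ forces $q_j=G^{(j)}$ for $j\le k$, and hence $\dot q_k=h$. The second line of (3.3) then gives

$$q_j\ge-h\quad(j>k),\qquad\sum_{j>k}q_j\le h\qquad\text{a.e.}$$

By (3.2) these $q_j$ are nonnegative and have nonpositive sum, so they vanish.

For the only remaining candidate $q$, the functions (3.3) take the values $1+G^{(j)}$, $1$, $h$ and $h$. These lie a.e. in $(0,2]$, and their sum is less than $4n$. Hence (3.4) holds, with all barycentric coordinates positive a.e. They form the unique multiplier, and one of them is $h/(4n)$. This proves (b), and Lemma 1 gives (a).

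Waiving constraint $i$ on a set amounts to replacing it there by a repetition of another constraint. If $z$ remained a weak local minimum, Lemma 1 would give a multiplier with $\lambda_i=0$ on that set. This proves (c). ∎

*Remark.* When $k=n-1$ there are no coordinates to squeeze, and the construction works with any measurable $h:[0,1]\to[0,1]$. The unique multiplier again has $h/(4n)$ as a component. Take $h\in C^{j}$ with $h^{(j)}$ nowhere differentiable. Since $G^{(n)}=h$, the constraints can be taken of class $C^{n+j}$. So the exponent $k-n$ in Theorem 2 is sharp for $n\ge2$.

*Proof of Theorem 3.* We may assume $0,1\in E$. Write each component of $[0,1]\setminus E$ as $(c-2d,c+2d)$. Let $U^-$ be the union of the intervals $(c-d,c)$, and $U^+$ the union of the intervals $(c,c+d)$. Choose nonnegative $\chi^\pm\in C^\infty(\mathbb R)$ with $\{\chi^\pm>0\}=U^\mp$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, put

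$$\ell^0=\mathbf 1\cdot x'+v_n-1,\qquad \ell_j^\pm=-mx_j\pm mv_j+v_n-1-\chi^\pm(x_n)\quad(1\le j\le m).$$

These are $2n-1$ functions. Condition (3.1) asks for nonnegative weights of sum 1 with

$$(3.5)\qquad q_j=m(\lambda_j^+-\lambda_j^-),\qquad\dot q_j=\lambda^0-m(\lambda_j^++\lambda_j^-),\qquad\lambda_j^\pm=0\text{ on }U^\mp.$$

To construct them, define a scalar function $y$ to be zero on $E$, to equal

$$\tfrac12\operatorname{sgn}(t-c)\big(1-e^{-2|t-c|}\big)\quad\text{for }|t-c|\le d,$$

and to interpolate linearly on the outer quarters of each gap. Since $|y(c\pm d)|\le d\le1/4$, the function $y$ is Lipschitz and $-1\le\dot y\le1-2|y|$ a.e. The right-hand inequality is an equality on $U^\pm$. Hence

$$q=y\mathbf 1,\qquad\lambda^0=\frac{1+\dot y}2,\qquad\lambda_j^\pm=\frac{1-\dot y\pm2y}{4m}$$

satisfy (3.5), and $z$ is the unique solution by Lemma 1.

Now take any multiplier. Each $q_j$ is nonpositive on $U^-$ and nonnegative on $U^+$, so it vanishes at every midpoint $c$. Every point of $E$ other than the countably many endpoints of gaps is a limit of midpoints. Therefore $q=0$, and hence $\dot q=0$, a.e. on $E$. There (3.5) gives $\lambda^0=1/2$ and $\lambda_j^\pm=1/(4m)$. ∎

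*Proof of Theorem 4(b).* Put $\beta=2m+\frac12$ and $g(t)=e_1\int_0^th$. Choose a basis $(y^j,w^j)$, $j=1,\dots,2m$, of $\mathbb R^{2m}$ whose sum is $(0,\beta e_1)$. Let $\Omega$ be the compact set of triples $\omega=(\tau,\rho,j)$ with $\tau\in[0,1]$, $\rho\in\mathcal R$ and $\rho\le h(\tau)$. Take $L=2$ and

$$\ell_\omega=\rho w^j\cdot x'+\big(g(\tau)+\rho y^j\big)\cdot v'+v_n-1-|x-\tau e_n|^2,\qquad f=\max_\omega f_\omega.$$

The index $\omega$ is active exactly at $t=\tau$, where its node is $(g(t),0)+\rho(y^j,w^j)$. Wherever $f$ is differentiable, its gradient is that of a maximizing $f_\omega$. By compactness, each limiting gradient along $z$ is the gradient of an active $f_\omega$. Thus $\partial f$ is regular, and (2.1)–(2.2) imply (3.1).

Condition (3.1) gives $|q-g|\le Ch$ a.e., so $q=g$ by (3.2). Convex weights $\lambda_\nu$ on indices $(t,\rho_\nu,j_\nu)$ represent $(g,\dot g)$ precisely when

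$$(3.6)\qquad\sum_{\nu:\,j_\nu=j}\lambda_\nu\rho_\nu=h(t)/\beta\qquad(j=1,\dots,2m).$$

One solution puts weight $1/\beta$ on each $(t,h(t),j)$ and the remaining weight on $(t,0,1)$. By Lemma 1, $z$ is the unique solution of the problem.

Suppose that $h(t)>0$ and that at most $2m$ indices are used. By (3.6) each $j$ occurs exactly once, and $\sum\lambda_\nu=1$ becomes $\beta=\sum h(t)/\rho_\nu$. The right side is an integer and $\beta$ is not. So $2m+1=2n-1$ indices are needed a.e. The last assertion follows from Lemma 1. ∎

**4. Proofs of Theorem 2 and Theorem 4(a).** By compactness, (1.4) gives a constant $C$ such that

$$(4.1)\qquad|\lambda|\le C|p|,\qquad|\dot p|\le C|p|\qquad\text{a.e.}$$

for every nonnegative solution of (1.3) carried by active indices. Regularity gives the same estimates in (2.2). Thus $p$ is either identically zero, in which case there is nothing to prove, or nowhere zero, which we assume from now on. A modification that preserves $p(0)$ and $p(1)$ then preserves (2.1).

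The first lemma saves one term by rescaling $p$.

**LEMMA 2.** *Let $D(t)\subset\mathbb R^{2n}$ be a measurable multifunction on $J=[t_0,t_1]$ with compact, possibly empty, values and $0\notin\operatorname{co}D(t)$. Let $K(t)\ni0$ be the convex cone it generates, and assume $|\alpha|\le C|\beta|$ for $(\alpha,\beta)\in K(t)$. Let $p$ be a nowhere zero arc with $(\dot p,p)\in K$ a.e. Suppose that on a measurable set $E\subset J$,*

$$\dim\operatorname{span}\big(D(t)\cup\{(p(t),0)\}\big)\le d.$$

*Then there is a positive Lipschitz $\theta$, with $\theta(t_0)=\theta(t_1)=1$ and $\dot\theta=0$ a.e. off $E$, such that $((\theta p)',\theta p)\in K$ a.e. On $E$ this vector is a.e. a nonnegative combination of at most $d-1$ points of $D(t)$, with points and weights measurable in $t$.*

*Proof.* For almost all $t\in E$, the set of $\rho$ with $(\dot p+\rho p,p)\in K$ is an interval $[\rho_-,\rho_+]\subset[-2C,2C]$ containing 0, possibly a single point. Its endpoints are measurable in $t$. Put $\rho_\pm=0$ off $E$. By continuity there is a $c\in J$ with

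$$\int_{t_0}^c\rho_++\int_c^{t_1}\rho_-=0.$$

Let $\rho=\rho_+$ before $c$ and $\rho=\rho_-$ after $c$, and set $\theta(t)=\exp\int_{t_0}^t\rho$. Then $((\theta p)',\theta p)=\theta\,(\dot p+\rho p,p)\in K$.

By Carathéodory's theorem this vector is a strictly positive combination of linearly independent points of $D(t)$. For $t\in E$ their span cannot contain $(p,0)$, since otherwise $\rho$ could be both increased and decreased. So there are at most $d-1$ of them. A measurable choice exists by the measurable selection theorem [**10**]. ∎

Theorem 4(a) follows on taking $E=J=[0,1]$ and $d=2n$, with $D(t)$ the set of limiting gradients when $f(z,\dot z)=0$ and empty otherwise.

The main step toward Theorem 2 is local. Fix a multiplier and an open interval $O$ on which $z$ is $C^k$. A *variant* is a multiplier that agrees with the given one outside $O$ and has the same $p(0)$ and $p(1)$.

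**LEMMA 3.** *Under the hypotheses of Theorem 2, some variant satisfies $\#\lambda\le\max\{n,2n-1-k\}$ a.e. on some subinterval of $O$, and is also $C^{k-n}$ there if $k\ge n$.*

*Proof.* Choose a variant $\lambda$ and a compact interval $J\subset O$ for which

$$I=\{i:\lambda_i\text{ is not a.e. zero on }J\}$$

has the least possible cardinality $s$. Minimality has this consequence:

(4.2) if a variant uses only indices from $I$ on $J$, then none of these $s$ components vanishes a.e. on a subinterval of $J$.

Each $i\in I$ is therefore active on a dense subset of $J$, and hence throughout $J$. Property (4.2) persists when $J$ is shrunk. By shrinking we can arrange that finitely many given continuous functions each have constant sign, zero being allowed as a sign. Applied to minors, this makes the ranks of finitely many continuous matrices constant. We always denote the current interval by $J=[t_0,t_1]$.

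Let $A$ and $B$ be the $n\times s$ matrices with columns $a_i$ and $b_i$, $i\in I$. They are $C^{k-1}$, and on $J$ we have $p=B\lambda$ and $\dot p=A\lambda$.

We define fields of subspaces inductively, starting from $V_0=\mathbb R^n$. Suppose $0\le j<k$ and $V_j(t)$ is of class $C^{k-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j^\perp$, and put

$$T_j=\{(\alpha,\beta):\Pi_j\beta=0,\ \Pi_j\alpha+\dot\Pi_j\beta=0\},$$

$$W_j=\{\mu\in\mathbb R^s:(A\mu,B\mu)\in T_j\},\qquad V_{j+1}=BW_j\subset V_j,$$

$$X_j=\{(\alpha,\beta)\in T_j:\beta\in V_{j+1}\}.$$

After shrinking, $W_j$ and $V_{j+1}$ have constant dimension and are of class $C^{k-j-1}$. Write $d_j=\dim V_j$.

The space $T_j(t)$ consists of the values $(\dot q(t),q(t))$ of the $C^1$ sections $q$ of $V_j$. Hence $\dim T_j=2d_j$, $\dim X_j=d_j+d_{j+1}$, and

$$\mathbb R^{2n}=T_0\supset X_0\supset T_1\supset X_1\supset\dots\supset T_{k-1}\supset X_{k-1}.$$

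Two facts will be used:

(4.3) if $(A\mu,B\mu)$ lies in $T_j$, it lies in $X_j$; and for $j\le k-2$, the codimension of $T_{j+1}$ in $X_j$ is $d_j-d_{j+1}$.

If $p\in V_j$ on $J$, differentiation gives $\lambda\in W_j$ a.e., and so $p\in V_{j+1}$ on $J$. Thus $p$ lies in every $V_j$, and all $d_j\ge1$.

*Case 1: $d_0>d_1>\dots>d_k$.* Then $1\le d_k\le n-k$, so $k<n$. Let $H(t)$ be spanned by $(p,0)$ and the $(a_i,b_i)$, $i\in I$. Since $(p,0)$ belongs to every $X_j$, (4.3) gives $H\cap T_j=H\cap X_j$. Descending the chain, we obtain

$$\dim H\le\sum_{j=0}^{k-2}(d_j-d_{j+1})+\dim X_{k-1}=n+d_k\le2n-k.$$

Lemma 2, with $E=J$, yields a variant with $\#\lambda\le2n-1-k$ on $J$.

*Case 2: $d_{j+1}=d_j$ for some $j<k$.* Take the least such $j$. Then $j\le n-1$. Write $V,W,\Pi$ for $V_j,W_j,\Pi_j$, so that $BW=V$, and put $Z=W\cap\ker B$. By (4.3), $\dim W_i-\dim W_{i+1}\le d_i-d_{i+1}$ for $i<j$. Since $W_0=\mathbb R^s$,

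$$(4.4)\qquad\dim Z=\dim W-d_j\ge s-n.$$

Let $S(t)$ be the Moore–Penrose inverse of $BP_W$, where $P_W$ projects orthogonally onto $W$. It is of class $C^{k-j-1}$, takes values in $W$, and satisfies $BS=\mathrm{Id}-\Pi$.

It suffices to prove that $Z=\{0\}$. In that event (4.4) gives $s\le n$. Moreover $\lambda=Sp$ and $\dot p=ASp$, so $\lambda$ is of class $C^{k-j-1}$, and hence $C^{k-n}$ when $k\ge n$. We prove $Z=\{0\}$ in three steps.

*Step 1: variations and vertices.* For a bounded measurable section $u$ of $Z$, define $\eta_u$ and $\Gamma u$ by

$$\dot\eta_u=A(u+S\eta_u),\qquad\eta_u(t_0)=0,\qquad\Gamma u=u+S\eta_u.$$

Then $\|\eta_u\|_\infty\le C\|u\|_1$. Since $\Gamma u\in W$,

$$(\Pi\eta_u)'=\dot\Pi\eta_u-\dot\Pi B\,\Gamma u=\dot\Pi\,\Pi\eta_u.$$

So $\Pi\eta_u=0$, and therefore $B\Gamma u=\eta_u$ and $A\Gamma u=\dot\eta_u$. It follows that:

(4.5) replacing $\lambda$ by $\lambda+\Gamma u$ on $J$ gives a variant, provided $\lambda+\Gamma u\ge0$ and $\eta_u(t_1)=0$.

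Next consider

$$Q(t)=\{\mu\ge0:\ B\mu=p,\ (\mathrm{Id}-P_W)\mu=0\}.$$

This is a polytope by (1.4), and it contains $\lambda(t)$ a.e. Shrink $J$ so that all minors of the augmented matrix of these equations have constant sign. By Cramer's rule, $Q(t)$ is the convex hull of continuous functions $\mu^1(t),\dots,\mu^l(t)$, each component of which is identically zero or everywhere positive. By (4.2), their average $\bar\mu$ has all components positive on $J$. Each $\mu^\nu-\lambda$ is a section of $Z$.

*Step 2: some variant of the form (4.5) has all $s$ components bounded away from zero on $J$.* Suppose not. Then the affine space $\{\lambda+\Gamma u:\eta_u(t_1)=0\}$ misses the interior of the positive cone of $L^\infty(J;\mathbb R^s)$. Some nonzero positive functional $\sigma$ is nonpositive on this affine space, and hence constant on it. Thus $\sigma(\lambda)=0$, and for some $\psi\in\mathbb R^n$,

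$$(4.6)\qquad\sigma(u)=\psi\cdot\eta_u(t_1)-\sigma(S\eta_u)\quad\text{for all sections }u.$$

In particular $|\sigma(u)|\le C\|u\|_1$. For bounded scalar $\phi\ge0$, positivity gives $\sigma(\phi\lambda)=0$, so

$$\sigma(\phi\bar\mu)=\sigma\big(\phi(\bar\mu-\lambda)\big)\le C\|\phi\|_1.$$

As $\bar\mu$ is bounded away from zero, $\sigma$ is given by a bounded function $\sigma(t)\ge0$, with $\sigma\cdot\lambda=0$ a.e.

By variation of constants and Fubini's theorem, the right side of (4.6) equals $\int_J\gamma\cdot u$ for a *continuous* function $\gamma$. Taking $u=\phi(\mu^\nu-\lambda)$, we get

$$0\le\sigma\cdot\mu^\nu=\gamma\cdot(\mu^\nu-\lambda)\quad\text{a.e.}$$

Since $\lambda$ is a convex combination of the $\mu^\nu$, it follows that $\gamma\cdot\lambda=\min_\nu\gamma\cdot\mu^\nu$ a.e. Each $\sigma\cdot\mu^\nu$ is therefore equivalent to a continuous function. They do not all vanish identically, because $\sigma\ne0$ and $\bar\mu>0$.

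Choose a subinterval on which each of these functions has constant sign and at least one is positive. There $\sigma\cdot\lambda=0$ forces $\lambda$ to be a combination of those $\mu^\nu$ with $\sigma\cdot\mu^\nu=0$. By (4.2), for each $i\in I$ one of them has positive $i$th component. Hence $\sigma=0$ a.e. on the subinterval, a contradiction.

*Step 3: $Z=\{0\}$.* Rename the variant from Step 2 as $\lambda$. Shrink $J$ and construct $\bar\mu$ for its arc $p$ as in Step 1.

Suppose $Z\ne\{0\}$. After a further shrinking, $Z$ has a continuous nonzero section $\kappa$ whose components have constant signs. At least one is negative, by (1.4) and $B\kappa=0$. Define

$$\tau(t,\eta)=\min_{i:\,\kappa_i<0}\frac{(\bar\mu+S\eta)_i}{|\kappa_i|}.$$

This function is continuous, and Lipschitz in $\eta$. For small $\eta$, the vector $\bar\mu+S\eta+\tau\kappa$ is nonnegative and has a zero component.

For an interval $J'\subset J$, let $Y(J')$ be the space of values $\eta_u(t_1)$ with $u$ supported in $J'$. Choose $J'$ to minimize $\dim Y(J')$. Let $c$ be its left endpoint and $J''$ its right half. Then $Y(J'')=Y(J')$.

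For small $\epsilon>0$, solve on $[c,c+\epsilon]$ the system

$$\dot\eta=A(u+S\eta),\qquad u=\bar\mu-\lambda+\tau(t,\eta)\kappa,\qquad\eta(c)=0,$$

and set $u=0$ elsewhere. Then $u$ is a section of $Z$, bounded independently of $\epsilon$, and $\|\eta_u\|_\infty=O(\epsilon)$. Since $\eta_u(t_1)$ lies in the fixed finite-dimensional space $Y(J'')$, there is a section $\tilde u$ supported in $J''$ with $\|\tilde u\|_\infty=O(\epsilon)$ and $\eta_{u+\tilde u}(t_1)=0$.

On $J\setminus[c,c+\epsilon]$, the function $\lambda+\Gamma(u+\tilde u)$ equals $\lambda+O(\epsilon)$, so it is positive. On $[c,c+\epsilon]$ it equals $\bar\mu+S\eta+\tau\kappa$, which is continuous, nonnegative, and has a zero component at each time. By (4.5) we have a variant. The zero sets of its $s$ components are closed in $[c,c+\epsilon]$ and cover it, so one of them contains an interval. This contradicts (4.2), and Lemma 3 is proved. ∎

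It remains to assemble the local modifications. Let $O_1,O_2,\dots$ be a base of open intervals of $(0,1)$, and start with any multiplier. At stage $\nu$, do nothing if $O_\nu$ meets an interval selected earlier. Otherwise apply Lemma 3 inside $O_\nu$, and select the open subinterval it provides. No later stage changes the multiplier on a selected interval. The union $U$ of the selected intervals is open and dense.

All the multipliers constructed have the same $p(0)$ and $p(1)$. By (4.1) they are bounded in $L^\infty$, so a subsequence converges weak-star, and the corresponding arcs converge uniformly. The limit is a multiplier and has the conclusions of Lemma 3 on every selected interval.

Finally apply Lemma 2 on $[0,1]$, with $D(t)$ the set of active gradients, $E=[0,1]\setminus U$ and $d=2n$. This gives $\#\lambda\le2n-1$ off $U$, while on each selected interval it only multiplies $\lambda$ by a positive constant. Theorem 2 follows. ∎
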